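\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Minimax-Optimal Adaptive Beam Training with Sector Beams for One- and Two-Path MmWave Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive beam training can be more accurate than exhaustive search. We determine how much more can be guaranteed when the channel gains are unknown and at most two of the $L$ codebook beams receive the signal, as happens with ideal sector beams and one or two paths. With $R$ RF chains having independent noise, the largest factor by which the misalignment exponent of exhaustive search can be multiplied on all such channels is exactly $\min\{2L/(L+2),L/R\}$. Wide beams of constant phase, such as ideal hierarchical beams, do not raise it. With one RF chain, two sweeps already attain the optimum over all adaptive algorithms: the second sweep divides its symbols in proportion to the energies received in the first. For every $R$, a water-filling algorithm attains the optimum without knowing the training length. When up to $K\geq3$ beams receive the signal, we find the reciprocal of the optimal normalized exponent to within an additive constant $4$, for one RF chain and codebook beams.
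\end{abstract}

\begin{IEEEkeywords}
Millimeter wave communication, beam training, misalignment probability, error exponent
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave (mmWave) link depends on a narrow beam to make up for its pathloss, and this beam must be found before data can be sent. Beam training finds it by receiving known symbols through the beams of a codebook. The number of symbols is usually fixed in advance. A natural measure of accuracy is then the exponential rate at which the misalignment probability falls as this number grows.

The two classical methods are exhaustive search, which spends equal time on the $L$ beams, and hierarchical search, which moves from wide beams to narrow ones \cite{alk}. Liu et al.\ \cite{liu} computed their exponents and found exhaustive search to be the better one. Tang et al.\ \cite{tang} then proposed to give strong beams more symbols, using the successive rejects algorithm of \cite{abm}. They bounded its exponent, argued informally that it beats exhaustive search in practice, and left multi-path channels and several RF chains untreated. Li et al.\ \cite{li} optimized a two-stage elimination search for one path and ideal beams. For Gaussian bandits, Imbens, Qin and Wager \cite{iqw} gave elimination schedules that beat uniform sampling on every instance.

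Each of these works analyzes a particular family of algorithms, and none identifies the best adaptive algorithm. Optimal search policies are known when the training length may be random \cite{cohen,hemo}, but a fixed length is harder. For that case the general theory offers bounds that need not meet \cite{nav}, and a minimax value expressed as a limit of optimization problems of growing size \cite{kth}.

In this paper we solve the fixed-length problem for channels with unknown gains on which at most two beams receive the signal. This includes the single-path, ideal-beam model of \cite{li}. Let $\Delta$ be the amplitude gap between the two best beams, in units of the noise level. With $R$ RF chains having independent noise, exhaustive search has exponent $R\Delta^2/(2L)$. We prove that the largest multiple of $\Delta^2$ that an algorithm can guarantee on all these channels is
\[
\min\Big\{\frac{R}{L+2},\ \frac12\Big\}\,\Delta^2 .
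\]
For $R=1$ it is attained by adapting only once, with an algorithm that eliminates no beam and uses only received energies. For comparison, the bound of \cite{iqw} gives at best $\Delta^2/(L+2\sqrt L-1)$ with two stages and $\Delta^2/(L+1+H_{L-1})$ with $L-1$ stages, where $H_k=\sum_{i\le k}1/i$. The formula also shows that $\lceil L/2\rceil+1$ chains are necessary and sufficient to match a fully digital receiver on this class. Making the second-stage effort a function of first-stage data is an idea used in \cite{bashan,wei} for other performance criteria. To our knowledge, the rule given here and its exact optimality are new.

We also give two results for one RF chain outside this class. If up to $K\ge3$ beams receive the signal and only codebook beams are used, then $L+2$ is replaced by a number between $L+H_K$ and $L+H_K+4$. For a single path and the DFT codebook of \cite{tang}, sidelobes included, our two-sweep algorithm has at least $1.74L/(L+2)$ times the exponent of exhaustive search at every angle with a unique best beam.

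\section{System Description and Problem Formulation}
We use the uplink model of \cite{tang}. A single-antenna user sends $N$ training symbols over a flat channel that stays constant during training. The base station (BS) has a codebook of $L\ge2$ beams and $R\le L$ RF chains. For each symbol it selects at most $R$ distinct beams. A selected beam $l$ returns
\begin{equation}\label{model}
y=h_l+z,\qquad z\sim\mathcal{CN}(0,1),
\end{equation}
where the effective channel $h_l\in\mathbb C$ includes the transmit power and the noise level. The noise is independent over symbols and over chains. For $R>1$ this holds when the beams are orthogonal.

Write $\mathbf h=(h_1,\dots,h_L)$, $a_l=|h_l|$ and $g_l=a_l^2$. Let $a_{(1)}\ge a_{(2)}$ be the two largest amplitudes, and put
\[
\Delta(\mathbf h)=a_{(1)}-a_{(2)} .
\]
We always assume $\Delta(\mathbf h)>0$, so that the best beam $l_{\rm opt}$ is unique. Let $\mathcal S_K$ be the set of such channels with at most $K$ nonzero entries. No bound on the size of these entries is known to the BS. With ideal sector beams, a $K$-path channel lies in $\mathcal S_K$. The class $\mathcal S_2$ also covers a single path and beams of any shape that overlap only in pairs.

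An algorithm chooses the beams for each symbol from the earlier observations, possibly at random, and outputs an index $\hat l$ after $N$ symbols. It may depend on $N$ and on the class $\mathcal S_K$, but not on $\mathbf h$. A \emph{stage} is a block of symbols whose beams are all chosen before the block starts. The misalignment exponent is
\[
E(\mathbf h)=\liminf_{N\to\infty}-\frac1N\log P_{\mathbf h}\{\hat l\ne l_{\rm opt}\}.
\]
Logarithms are natural. Exhaustive search observes each beam $RN/L$ times and has $E(\mathbf h)=R\Delta(\mathbf h)^2/(2L)$; see \cite{liu} or \cite[Lemma 1]{tang}. We therefore define the \emph{efficiency} of an algorithm on $\mathcal S_K$ as
\begin{equation}\label{eff}
\inf_{\mathbf h\in\mathcal S_K}E(\mathbf h)/\Delta(\mathbf h)^2,
\end{equation}
and let $\kappa^*(L,K,R)$ be its supremum over all algorithms. Then $2L\kappa^*/R$ is the largest gain over exhaustive search that can be guaranteed on the whole class.

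Our main converse allows more than codebook beams. An algorithm \emph{with wide beams} observes
\begin{equation}\label{wide}
\mathbf y_t=\mathbf F_t\mathbf h+\mathbf z_t,\qquad \mathbf z_t\sim\mathcal{CN}(\mathbf 0,\mathbf I),
\end{equation}
where $\mathbf F_t$ is any adaptively chosen matrix with nonnegative entries and at most $R$ orthonormal rows. In (\ref{model}) the rows are standard basis vectors $\mathbf e_l$. An ideal hierarchical or multi-lobe beam covering a set $A$ of sectors with constant phase is the row $|A|^{-1/2}\sum_{l\in A}\mathbf e_l$.

\section{Adaptive Beam Training Algorithms and Performance Analysis}
We state the two main theorems and prove two lemmas, one for achievability and one for converses. The algorithms and the converse follow. The section ends with channels having more paths and with the DFT codebook.

\begin{theorem}\label{main}
For $L\ge2$, $1\le R\le L$ and $K\in\{1,2\}$,
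\[
\kappa^*(L,K,R)=\kappa_0\triangleq\min\Big\{\frac{R}{L+2},\ \frac12\Big\}.
\]
This value is attained by Algorithm 2, which does not use $N$. If $R=1$, it is also attained by Algorithm 1, which has two stages. No algorithm with wide beams has efficiency above $\kappa_0$, and no one-stage algorithm has efficiency above $R/(2L)$.
\end{theorem}

\begin{theorem}\label{multi}
For one RF chain, codebook beams and $3\le K\le L$,
\[
L+\max\{H_K,\tfrac73\}\le\frac1{\kappa^*(L,K,1)}\le L+H_K+4 .
\]
\end{theorem}

\subsection{Two lemmas}
A \emph{look} of length $m$ at beam $l$ consists of $m$ new observations $y_1,\dots,y_m$ of that beam within one stage. Its output is
\[
v=|y_1+\dots+y_m|/\sqrt m ,
\]
so that $2v^2$ is the matched-filter statistic of \cite{liu,tang}. Without noise, $v$ would equal $\sqrt m\,a_l$. Define the \emph{misfit} of a run as
\begin{equation}\label{misfit}
W=\sum_{\text{looks}}(v-\sqrt m\,a_l)^2 .
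\end{equation}

\begin{lemma}\label{ball}
Fix $\mathbf h$. Suppose that an algorithm takes at most $J=o(N)$ looks, and that misalignment implies $W\ge w_N$ for a deterministic number $w_N$. Then $E(\mathbf h)\ge\liminf w_N/N$.
\end{lemma}
\begin{proof}
Each output has the form $|\sqrt m\,h_l+\zeta|$. Given the earlier stages, the variables $\zeta$ of a stage are independent $\mathcal{CN}(0,1)$. By the triangle inequality, $W$ is therefore at most a sum of $J$ independent exponential variables of mean one. Hence $P_{\mathbf h}\{W\ge w_N\}\le(1-s)^{-J}e^{-sw_N}$ for $0<s<1$. Let $N\to\infty$ and then $s\to1$.
\end{proof}

The second lemma is the usual change of measure. We apply it with a reference channel that may vary in time, as is done for bandits in \cite{kth}. Let $Q$ be the law of a run in which $\mathbf y_t=\mathbf F_t\mathbf r_t+\mathbf z_t$. Here $\mathbf r_t\in\mathbb C^L$ is determined by the past and by $\mathbf F_t$, and is bounded uniformly in $t$ and $N$. Put
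\[
D(\mathbf h)=\sum_{t\le N}\|\mathbf F_t(\mathbf r_t-\mathbf h)\|^2 .
\]

\begin{lemma}\label{change}
If $x<E(\mathbf h)$, then
\[
Q\{\hat l\ne l_{\rm opt}(\mathbf h),\ D(\mathbf h)\le xN\}\to0 .
\]
\end{lemma}
\begin{proof}
Under $Q$ we have $\log(dQ/dP_{\mathbf h})=D(\mathbf h)+Z$, where
\[
Z=2\,{\rm Re}\sum_t\langle\mathbf z_t,\mathbf F_t(\mathbf r_t-\mathbf h)\rangle
\]
is a martingale sum of variance $O(N)$. Choose $\epsilon>0$ with $x+\epsilon<E(\mathbf h)$. The probability in question is at most
\[
Q\{Z>\epsilon N\}+e^{(x+\epsilon)N}P_{\mathbf h}\{\hat l\ne l_{\rm opt}\},
\]
and both terms tend to zero.
\end{proof}

\subsection{Two sweeps with one RF chain}
The idea of Algorithm 1 is easiest to see for a single path of gain $g$. Suppose that a sweep with $n$ symbols per beam leaves the correct beam with a fraction $s$ of the total received energy. This requires a misfit of at least $(1-s)ng$. If the beam now gets $2ns$ symbols, an empty beam can beat it only with a further misfit of $sng$. The two amounts add up to $ng$ for every $s$. Since the fractions of all beams add up to one, the second sweep costs just $2n$ symbols.

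\begin{algorithm}[t]
\caption{Energy-proportional two-sweep training}
\textbf{Initialize:} $n=\lfloor (N-L)/(L+2)\rfloor$.
\begin{enumerate}
\item Take a look of length $n$ at each beam $l$. Call its output $u_l$.
\item Take a look of length $m_l=\lceil 2n\,u_l^2/\sum_j u_j^2\rceil$ at each beam $l$. Call its output $v_l$.
\end{enumerate}
\textbf{Output:} $\hat l=\argmax_l v_l$.
\end{algorithm}

The algorithm uses at most $Ln+2n+L\le N$ symbols. The following bound holds for every channel.

\begin{proposition}\label{two}
Let $\eta=\|\mathbf h\|^2-a_{(1)}^2-a_{(2)}^2$. Algorithm 1 satisfies
\begin{equation}\label{twoexp}
E(\mathbf h)\ge\frac{\Big(\sqrt{a_{(1)}^2+\eta/4}-\sqrt{a_{(2)}^2+\eta/4}\Big)^2}{L+2}.
\end{equation}
In particular, $E(\mathbf h)\ge\Delta(\mathbf h)^2/(L+2)$ on $\mathcal S_2$.
\end{proposition}
\begin{proof}
Let beam $1$ be best, and suppose that the output is $j\ne1$. Put $\mathbf a=(a_l)$, $\mathbf w=\mathbf u/\|\mathbf u\|$ and $\mathbf c=a_1\mathbf e_1-a_j\mathbf e_j$. The misfit of the first sweep is at least the squared distance from $\sqrt n\,\mathbf a$ to the line through $\mathbf w$, which is
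\[
n\big(\|\mathbf a\|^2-\langle\mathbf a,\mathbf w\rangle^2\big).
\]
We have $v_j\ge v_1$, $\sqrt{m_1}\ge\sqrt{2n}\,w_1$ and $\sqrt{m_j}\le\sqrt{2n}\,w_j+1$. Writing $x_+=\max\{x,0\}$, the misfit of the second sweep is thus at least
\[
\tfrac12\big(\sqrt{m_1}a_1-\sqrt{m_j}a_j\big)_+^2\ge n\langle\mathbf c,\mathbf w\rangle_+^2-\sqrt{2n}\,a_1a_j .
\]
Therefore $W\ge n\Psi(\mathbf w)-\sqrt{2n}\,a_1a_j$, where
\[
\Psi(\mathbf w)=\|\mathbf a\|^2-\langle\mathbf a,\mathbf w\rangle^2+\langle\mathbf c,\mathbf w\rangle_+^2 .
\]

To bound $\Psi$ from below we may assume $\langle\mathbf c,\mathbf w\rangle\ge0$. Otherwise move $\mathbf w$ along the segment towards $\mathbf a/\|\mathbf a\|$ until it is orthogonal to $\mathbf c$, and renormalize. This is possible because $\langle\mathbf c,\mathbf a\rangle>0$, and it does not decrease the nonnegative number $\langle\mathbf a,\mathbf w\rangle$. It follows that
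\[
\Psi\ge\|\mathbf a\|^2-\lambda_{\max}(\mathbf a\mathbf a^T-\mathbf c\mathbf c^T).
\]
Let $A=\|\mathbf a\|^2$, $B=g_1-g_j$, $C=g_1+g_j$ and $S=(A+C)/2$. The nonzero eigenvalues of $\mathbf a\mathbf a^T-\mathbf c\mathbf c^T$ are those of
$\left(\begin{smallmatrix}A&B\\-B&-C\end{smallmatrix}\right)$,
so $\lambda_{\max}=(A-C)/2+\sqrt{S^2-B^2}$. Hence
\[
\Psi\ge S-\sqrt{S^2-B^2}=\Big(\sqrt{\tfrac{S+B}2}-\sqrt{\tfrac{S-B}2}\Big)^2 .
\]
This increases with $B$ and decreases with $S$, so it is smallest when $j$ is the second best beam. In that case $(S+B)/2=g_1+\eta/4$ and $(S-B)/2=g_j+\eta/4$. Lemma \ref{ball} with $J=2L$ gives (\ref{twoexp}).
\end{proof}

\subsection{Several RF chains and unknown training length}
Algorithm 1 does not run $R$ times faster on $R$ chains, because its second sweep may concentrate on very few beams. Algorithm 2 spreads the extra symbols over many rounds. Within a round no beam gets more than twice as many symbols as another, so the work can be shared among the chains.

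Let
\[
\mathcal P=\Big\{\mathbf x\in[0,1]^L:\ \sum_l x_l=2\Big\}.
\]
For any $\mathbf M\in\mathbb R^L$, the maximum of $\sum_l x_lM_l$ over $\mathcal P$ is the sum $M_{(1)}+M_{(2)}$ of its two largest entries. In the algorithm, $b_l$ is the amplitude accumulated by beam $l$ and $X_l$ is the number of extra symbols granted to it. Step 2 is a water-filling problem: $x_l$ equals $(b_l^2/\theta-X_l)/i$ clipped to $[0,1]$, with a common level $\theta$.

\begin{algorithm}[t]
\caption{Water-filling training}
\textbf{Initialize:} $b_l=X_l=M_l=x_l=0$ for all $l$.\\
\textbf{for} $i=1,2,\dots$ \textbf{do}
\begin{enumerate}
\item Take a look of length $m_l=i+\lfloor(i-1)x_l\rfloor$ at each beam $l$, with output $v_l$. Add $\sqrt{m_l}\,v_l$ to $b_l$.
\item Choose a new $\mathbf x\in\mathcal P$ to maximize $\sum_l b_l^2\log(X_l+ix_l)$.
\item Add $ix_l$ to $X_l$ and set $M_l=b_l^2/X_l$.
\end{enumerate}
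\textbf{end}\\
\textbf{Output:} when training stops, $\hat l=\argmax_l M_l$ from the last completed round.
\end{algorithm}

Round $i$ fits into $d_i=\lceil i/\kappa_0\rceil$ symbols. Indeed $m_l\le2i\le d_i$ and $\sum_l m_l\le(L+2)i\le Rd_i$. Place the looks one after another on the first chain, and continue on the next chain whenever $d_i$ symbols are filled. A look that is split cannot overlap itself in time, since $m_l\le d_i$. This is the wrap-around rule of \cite{mcn}.

\begin{proposition}\label{water}
Algorithm 2 satisfies $E(\mathbf h)\ge\kappa_0\Delta(\mathbf h)^2$ on $\mathcal S_2$.
\end{proposition}
\begin{proof}
Let $V$ be the sum of $v^2$ over all looks so far. We first show that after every round
\begin{equation}\label{inv}
M_{(1)}+M_{(2)}\le2V .
\end{equation}
Almost surely all $b_l$ are positive after the first round, and then so are all $X_l$. Consider round $i$. Let $b_l,X_l,M_l$ be the values before it, $M'_l$ the values after it, and $\mathbf x$ the vector chosen in step 2. The gradient of the objective at $\mathbf x$ is $i\mathbf M'$. By first-order optimality,
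\[
\sum_l x_lM'_l=M'_{(1)}+M'_{(2)} .
\]
The Cauchy--Schwarz inequality and $m_l\le2i$ give
\begin{align*}
x_lM'_l&=\frac{x_l(b_l+\sqrt{m_l}\,v_l)^2}{X_l+ix_l}\\
&\le x_lM_l+\frac{m_lv_l^2}{i}\le x_lM_l+2v_l^2 .
\end{align*}
This also holds when $x_l=0$ and in the first round. Summing over $l$ yields
\[
M'_{(1)}+M'_{(2)}\le M_{(1)}+M_{(2)}+2\sum_lv_l^2,
\]
which proves (\ref{inv}) by induction.

Now let $r$ rounds be completed within $N$ symbols, and ignore the unfinished round. Put $\tau=1+\dots+r$. Then $r=O(\sqrt N)$ and $\tau=\kappa_0N-O(\sqrt N)$. The total length $n_l$ of the looks at beam $l$ and the final value of $X_l$ satisfy
\begin{equation}\label{count}
n_l\ge\tau+X_l-2r,\qquad X_l\le\tau .
\end{equation}
The term $2r$ covers the rounding and the last grant, which has not been used. Expanding (\ref{misfit}) gives
\[
W=V-2\sum_la_lb_l+\sum_ln_lg_l .
\]

Label the beams so that $a_1>a_2$ and $a_l=0$ for $l\ge3$. Put $\mu_l=\sqrt{M_l}$, $\mu=\max_l\mu_l$ and $q_l=a_l\sqrt{X_l}$, so that $a_lb_l=q_l\mu_l$. If $\hat l\ne1$, then (\ref{inv}) gives $V\ge(\mu^2+\mu_1^2)/2$. With (\ref{count}) and $\mu_2\le\mu$ we obtain $W\ge(\tau-2r)(g_1+g_2)+U$, where
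\[
U=q_1^2+q_2^2-2q_1\mu_1-2q_2\mu+\tfrac12(\mu_1^2+\mu^2).
\]

Suppose first that $q_1\ge q_2$, and let $\bar\mu=(\mu_1+\mu)/2$. Since $\mu_1\le\mu$, we have $q_1\mu_1+q_2\mu\le(q_1+q_2)\bar\mu$. Hence
\[
U\ge q_1^2+q_2^2-2(q_1+q_2)\bar\mu+\bar\mu^2\ge-2q_1q_2 .
\]
If instead $q_1<q_2$, minimizing freely over $\mu_1$ and $\mu$ gives $U\ge-q_1^2-q_2^2\ge-2q_2^2$. In both cases $X_l\le\tau$ implies $U\ge-2a_1a_2\tau$. Misalignment therefore implies
\[
W\ge\tau(a_1-a_2)^2-2r\|\mathbf h\|^2 .
\]
Lemma \ref{ball} with $J=Lr$ completes the proof.
\end{proof}

\subsection{The converse}
The term $L+2$ arises as $4+(L-2)$. Separating two tied beams takes four units of training, and ruling out a much stronger path on any other beam takes one unit. A single-path channel contains no tie. We therefore let the reference channel imitate one, and end the imitation just before the algorithm can detect it.

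\begin{proposition}\label{conv}
Even with wide beams, no algorithm has efficiency above $\kappa_0$ on $\mathcal S_1$, and no one-stage algorithm has efficiency above $R/(2L)$.
\end{proposition}
\begin{proof}
Let $\kappa>0$ be strictly less than the efficiency. Define
\[
n_l=\sum_{t\le N}\|\mathbf F_t\mathbf e_l\|^2,\qquad
G_t=\frac14\sum_{s\le t}\|\mathbf F_s(\mathbf e_1-\mathbf e_2)\|^2 .
\]
The rows of $\mathbf F_t$ are orthonormal and its entries are nonnegative, so
\begin{equation}\label{budget}
\sum_ln_l\le RN,\qquad G_N\le\frac N2,\qquad 4G_N\le n_1+n_2 .
\end{equation}
Take $\mathbf r_t=(\mathbf e_1+\mathbf e_2)/2$ if $G_t\le\kappa N$, and $\mathbf r_t=\mathbf e_1$ otherwise. Three applications of Lemma \ref{change} show that each of the following events has $Q$-probability tending to one.
\begin{enumerate}
\item $\hat l=1$. This is because $D(\mathbf e_1)\le\kappa N$ on every run.
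\item $G_N>\kappa N$. Otherwise $D(\mathbf e_2)=G_N\le\kappa N$, while $\hat l=1$ is wrong for $\mathbf e_2$.
\item $n_l\ge(\sqrt\kappa-1/\alpha)^2N$ for all $l\ge3$, where $\alpha>1/\sqrt\kappa$ is fixed. Indeed $\hat l=1$ is wrong for $\alpha\mathbf e_l$, so $D(\alpha\mathbf e_l)>\kappa\alpha^2N$ with probability tending to one. On the other hand $\sqrt{D(\alpha\mathbf e_l)}\le\alpha\sqrt{n_l}+\sqrt N$.
\end{enumerate}
For large $N$ these events intersect. By (\ref{budget}), $\kappa<1/2$ and
\begin{equation}\label{range}
R\ge4\kappa+(L-2)(\sqrt\kappa-1/\alpha)^2 .
\end{equation}
Letting $\alpha\to\infty$ gives $\kappa\le\kappa_0$.

Now suppose that a one-stage algorithm has efficiency above $R/(2L)$. For a pair $i\ne j$ take $\mathbf r_t=(\mathbf e_i+\mathbf e_j)/2$. Then $D(\mathbf e_i)=D(\mathbf e_j)\le(n_i+n_j)/4$, and the output is wrong for at least one of these two channels. By Lemma \ref{change}, the probability that $n_i+n_j\le2RN/L$ tends to zero. With one stage this probability does not depend on the reference channel. But the two smallest $n_l$ always satisfy the inequality, a contradiction.
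\end{proof}

Since $\mathcal S_1\subset\mathcal S_2$, Propositions \ref{two}--\ref{conv} prove Theorem \ref{main}.

The proof also shows the role of two assumptions. If the path amplitude is known to lie in $[1,\alpha]$, we obtain only (\ref{range}), for $\kappa>1/\alpha^2$. If the entries of $\mathbf F_t$ may have arbitrary phases, the last inequality in (\ref{budget}) weakens to $2G_N\le n_1+n_2$, and the bound becomes $\min\{R/L,1/2\}$. Control of the phases can thus improve on Theorem \ref{main} by a factor of at most $1+2/L$.

\subsection{Channels with more paths}
For $K\ge3$ we use the two sweeps to form a shortlist, and finish with successive rejects \cite{abm}. The schedule is the one that optimizes the bound of \cite{iqw}. The estimate for the rejection step is also theirs, and we repeat it in our notation.

\begin{proof}[Proof of Theorem \ref{multi}]
\emph{Achievability.} Consider the following algorithm.
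\begin{enumerate}
\item Take a look of length $n$ at each beam, with output $u_l$. Put the $K-1$ beams with the largest outputs on a shortlist, and call the set of the other beams $\mathcal B$.
\item Put $w_l^2=u_l^2/\sum_{j\in\mathcal B}u_j^2$ and take a look of length $\lceil2nw_l^2\rceil$ at each $l\in\mathcal B$. Add the $K$ beams with the largest new outputs to the shortlist, or all of $\mathcal B$ if $|\mathcal B|\le K$.
\item While $k\ge2$ beams remain on the shortlist, bring the total length of each one's looks up to $\lceil nk/(k-1)\rceil$. Discard the beam with the smallest $\bar a_l=\sum\sqrt m\,v/\sum m$. The look of step 2 is left out of these totals and sums.
\end{enumerate}
The output is the last beam left. The shortlist starts with at most $2K-1$ beams, so step 3 uses at most $n(1+H_{2K-2})+O(1)$ symbols. Since $H_{2K-2}<H_K+1$, the whole algorithm uses at most $n(L+H_K+4)+O(1)$. The number of looks is bounded. By Lemma \ref{ball}, it is enough to show that losing the best beam, say beam $1$, implies $W\ge n\Delta^2$.

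Suppose that beam $1$ misses the shortlist. If $\mathcal B\setminus\{1\}$ contains $p$ beams with nonzero gain, then at least $p$ of the beams chosen in step 1 are empty. Their outputs are no smaller than any $u_l$ with $l\in\mathcal B$. The misfit of step 1 is therefore at least
\[
(u_1-\sqrt n\,a_1)^2+\sum_{l\in\mathcal B\setminus\{1\}}u_l^2\ \ge\ ng_1(1-w_1^2).
\]
In step 2, $K$ other beams have outputs at least that of beam $1$, and one of them is empty. This adds a misfit of at least $ng_1w_1^2$. Hence $W\ge ng_1\ge n\Delta^2$.

Suppose next that beam $1$ is discarded when $k$ beams remain, and put $\xi_l=\bar a_l-a_l$ for these beams. Then $\xi_l-\xi_1\ge\Delta$ for the other $k-1$ of them. Averaging over $l$ and applying Cauchy--Schwarz gives $\Delta^2\le\frac k{k-1}\sum_l\xi_l^2$. By convexity, $W\ge\frac{nk}{k-1}\sum_l\xi_l^2\ge n\Delta^2$.

\emph{Converse.} Let $\kappa>0$ be strictly less than the efficiency of an algorithm, and let $0<\epsilon<\min\{1,\kappa/5\}$. Put $\delta_l=\epsilon^{2(K+1-l)}$ for $l\le K+1$. Use the constant reference channel with $r_l=1-\delta_l$ for $l\le K$ and $r_l=0$ for $l>K$. It belongs to $\mathcal S_K$ and its best beam is $1$, so $Q\{\hat l=1\}\to1$. Let $n_l$ count the observations of beam $l$, and put $N_k=n_1+\dots+n_k$.

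For $2\le k\le K$ and $p\in[0,1]$, let $s=\delta_k/\epsilon=\epsilon\delta_{k+1}$ and define
\[
h_l=\begin{cases}1-ps,&l<k,\\ 1+(1-p)s,&l=k,\\ r_l,&l>k.\end{cases}
\]
This channel lies in $\mathcal S_K$, its best beam is $k$, and its gap is $s$. Since $\delta_l\le\epsilon s$ for $l\le k$,
\[
D(\mathbf h)\le s^2\big(N_{k-1}p^2+n_k(1-p)^2+3\epsilon N\big).
\]
Apply Lemma \ref{change} for all $p$ in a finite grid of mesh at most $\epsilon$. The quadratic in $p$ has slope at most $2N$ in absolute value, and its minimum is $N_{k-1}n_k/N_k$. So, with probability tending to one,
\begin{equation}\label{harm}
N_{k-1}n_k/N_k\ge(\kappa-5\epsilon)N,\qquad 2\le k\le K .
\end{equation}
As in Proposition \ref{conv}, the channels $\alpha\mathbf e_l$ with large $\alpha$ give $n_l\ge(\kappa-5\epsilon)N$ for all $l>K$, again with probability tending to one.

Put $x_k=N_k/((\kappa-5\epsilon)N)$ and $f(x)=x^2/(x-1)$. Then (\ref{harm}) says that $x_{k-1}>1$ and $x_k\ge f(x_{k-1})$. We have $f\ge4$ on $(1,\infty)$, and $f$ increases on $[2,\infty)$. Hence $x_K\ge\nu_K$, where
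\[
\nu_2=4,\qquad \nu_{k+1}=f(\nu_k)=\nu_k+1+\frac1{\nu_k-1}.
\]
Adding the beams $l>K$ and letting $\epsilon\to0$ gives $1/\kappa\ge L+\nu_K-K$.

It remains to estimate $\nu_K-K$. It increases with $K$ and equals $7/3$ at $K=3$. From $\nu_k\ge k+2$ the recursion gives $\nu_k\le k+2+\log(k/2)$, and so
\[
\frac1{\nu_k-1}\ge\frac1{k+1}-\frac{\log(k/2)}{(k+1)^2}.
\]
The subtracted terms sum over $k\ge2$ to at most $\int_2^\infty x^{-2}\log(x/2)\,dx=1/2$. Therefore $\nu_K-K\ge2+(H_K-\frac32)-\frac12=H_K$.
\end{proof}

\subsection{Comparison with exhaustive search for DFT beams}
The examples of \cite{tang} use a uniform linear array of $L$ antennas and its $L$ DFT beams. A single path off the beam grid then reaches every beam through the sidelobes. Proposition \ref{two} still applies.

\begin{corollary}\label{dft}
Consider one RF chain, the DFT codebook and a single path. At every gain and every angle with a unique best beam, the exponent of Algorithm 1 is at least $1.74L/(L+2)$ times that of exhaustive search. No algorithm using the codebook beams can guarantee a factor above $2L/(L+2)$.
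\end{corollary}
\begin{proof}
Paths on the beam grid give exactly the channels of $\mathcal S_1$. Proposition \ref{conv} thus gives the second claim, and Proposition \ref{two} gives the first claim for these paths.

Otherwise let $x\in(0,\frac12)$ be the distance from the path to the nearest beam, in beam spacings. Scale so that $\|\mathbf h\|=1$, and put $s=\sin\pi x$. A beam at distance $d$ has amplitude $s/(L|\sin(\pi d/L)|)$. Hence
\[
a_{(1)}\ge\frac s{\pi x},\qquad a_{(2)}\ge\frac s{\pi(1-x)},\qquad a_{(1)}a_{(2)}\ge\frac{4s^2}{\pi^2}.
\]
The identity $\sum_{k\in\mathbb Z}(x-k)^{-2}=\pi^2/s^2$ then gives
\[
\eta\le\frac{s^2}{\pi^2}\sum_{k\ne0,1}\frac1{(x-k)^2}\le\frac{s^2}{\pi^2}\Big(\frac{\pi^2}3-1\Big),
\]
since the last sum is convex on $[0,1]$ and equals $\pi^2/3-1$ at both ends. Put $\gamma=\eta/(4a_{(1)}a_{(2)})$, so that $\gamma\le(\pi^2/3-1)/16$. By Cauchy--Schwarz,
\[
\Big(\sum_{i=1,2}\sqrt{a_{(i)}^2+\eta/4}\Big)^2\le(a_{(1)}+a_{(2)})^2(1+\gamma).
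\]
The numerator of (\ref{twoexp}) equals $(a_{(1)}^2-a_{(2)}^2)^2$ divided by the left side. It is therefore at least $\Delta^2/(1+\gamma)>0.87\Delta^2$.
\end{proof}

For $L\ge3$ the guaranteed factor exceeds one, so Algorithm 1 has a strictly larger exponent than exhaustive search at all these angles.

\section{Numerical Examples}
The numbers in this section are values of the formulas, and no simulation is involved. Table \ref{tab} considers one RF chain and a single path with ideal beams. An entry $T$ means that the method guarantees the exponent $\Delta^2/T$. Thus $T$ is proportional to the training length that the guarantee requires for a given small misalignment probability.

The second row is \cite[Proposition 1]{tang} in our normalization, $T=2L(H_L-\frac12)$. The third and fourth rows optimize the elimination bound of \cite{iqw}, under which discarding one of $k$ beams requires $k/(k-1)$ units of training on each. With two stages and $k$ survivors this gives $T=L+k+L/k-1$. With $L-1$ stages it gives $T=L+1+H_{L-1}$.

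\begin{table}[h]
\caption{Guaranteed training cost $T$ (smaller is better)}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Method & Stages & $L=4$ & $L=16$ & $L=64$\\
\hline
Exhaustive search & $1$ & $8$ & $32$ & $128$\\
Algorithm of \cite{tang} & $L-1$ & $12.7$ & $92.2$ & $543.2$\\
Elimination & $2$ & $7$ & $23$ & $79$\\
Elimination & $L-1$ & $6.8$ & $20.3$ & $69.7$\\
Algorithm 1 & $2$ & $6$ & $18$ & $66$\\
Converse & any & $6$ & $18$ & $66$\\
\hline
\end{tabular}
\end{table}

For $L=64$, the optimal gain over exhaustive search on $\mathcal S_2$ is about $1.94$ for every $R\le33$, and $33$ chains reach the exponent of the fully digital receiver. For the $64$-beam DFT codebook and one chain, Corollary \ref{dft} guarantees a gain of at least $1.68$.

These guarantees hold uniformly over a class of channels. On a particular channel another algorithm may do better, and the simulation in \cite{tang} reports a much larger gain at one angle. The guarantees also concern only the exponent. Our bounds contain subexponential factors that grow with $L$, so they make no claim about short training.

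\section{Conclusions}
For unknown gains and at most two beams receiving the signal, the minimax exponent of codebook beam training with $R$ independent-noise RF chains is $\min\{R/(L+2),1/2\}\Delta^2$. With one chain, a single adaptation gives the whole benefit, provided that the second sweep is divided in proportion to the energies of the first. Further stages and wide beams of constant phase add nothing. With any number of chains, the optimum can be reached without knowing the training length. When three or more beams may receive the signal, the single-chain constant $L+2$ is no longer attainable. We have located its replacement between $L+H_K$ and $L+H_K+4$, but have not determined its exact value.

\begin{thebibliography}{99}
\bibitem{alk} A. Alkhateeb, O. El Ayach, G. Leus, and R. W. Heath Jr., ``Channel estimation and hybrid precoding for millimeter wave cellular systems,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2014, arXiv:1401.7426.
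\bibitem{liu} C. Liu, M. Li, S. V. Hanly, I. B. Collings, and P. Whiting, ``Millimeter wave beam alignment: Large deviations analysis and design insights,'' \emph{IEEE J. Sel. Areas Commun.}, 2017, arXiv:1611.04212.
\bibitem{tang} Z. Tang, J. Wang, J. Wang, and J. Song, ``A high-accuracy adaptive beam training algorithm for mmWave communication,'' arXiv:1807.05660, 2018.
\bibitem{abm} J.-Y. Audibert, S. Bubeck, and R. Munos, ``Best arm identification in multi-armed bandits,'' in \emph{Proc. COLT}, 2010.
\bibitem{li} M. Li, C. Liu, S. V. Hanly, I. B. Collings, and P. Whiting, ``Explore and eliminate: Optimized two-stage search for millimeter-wave beam alignment,'' \emph{IEEE Trans. Wireless Commun.}, 2019, arXiv:1812.00508.
\bibitem{iqw} G. Imbens, C. Qin, and S. Wager, ``Admissibility of completely randomized trials: A large-deviation approach,'' arXiv:2506.05329, 2025.
\bibitem{cohen} K. Cohen and Q. Zhao, ``Active hypothesis testing for quickest anomaly detection,'' arXiv:1403.1023, 2014.
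\bibitem{hemo} B. Hemo, T. Gafni, K. Cohen, and Q. Zhao, ``Searching for anomalies over composite hypotheses,'' arXiv:1911.05381, 2019.
\bibitem{nav} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, 2013.
\bibitem{kth} J. Komiyama, T. Tsuchiya, and J. Honda, ``Minimax optimal algorithms for fixed-budget best arm identification,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{bashan} E. Bashan, R. Raich, and A. O. Hero III, ``Optimal two-stage search for sparse targets using convex criteria,'' \emph{IEEE Trans. Signal Process.}, 2008.
\bibitem{wei} D. Wei and A. O. Hero III, ``Multistage adaptive estimation of sparse signals,'' arXiv:1210.1473, 2012.
\bibitem{mcn} R. McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, 1959.
\end{thebibliography}
\end{document}
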